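\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Ab}{\overline{A}}

\begin{document}
\centerline{Statistics}
\vskip 1.2cm
\begin{center}
{\LARGE An elementary proof of asymptotic normality\\[2mm]
for trend estimators with functional data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 6mm
\hrule
\vskip 3mm

{\small
\noindent{\bf Abstract}
\medskip

\noindent
Degras showed that two nonparametric estimators of the trend of a random process, observed with noise on a grid, are asymptotically normal in $C([0,T])$: one for sample paths of bounded variation, the other for H\"older paths. We prove both results by one short argument that invokes no functional central limit theorem and no entropy bound. In both cases an increasing process controls the increments, so that tightness follows from a bisection and the ordinary law of large numbers. The argument applies to either estimator under either assumption.

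\medskip
\noindent{\bf R\'esum\'e}
\medskip

\noindent
{\bf Une preuve \'el\'ementaire de la normalit\'e asymptotique d'estimateurs de tendance pour donn\'ees fonctionnelles.}
Degras a \'etabli la normalit\'e asymptotique dans $C([0,T])$ de deux estimateurs de la tendance, l'un pour des trajectoires \`a variation born\'ee, l'autre pour des trajectoires h\"old\'eriennes. Nous en donnons une preuve commune et courte, sans th\'eor\`eme limite central fonctionnel ni calcul d'entropie. Elle vaut pour chaque estimateur sous chacune des deux hypoth\`eses.
\par}
\vskip 4mm
\hrule

\section{Introduction}

When a sample of curves is recorded on a common grid, a first task is to estimate the mean curve and to assess the error uniformly in time. The usual model is
\begin{equation}\label{model}
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
where the $X_i$ are independent copies of a second order process $X$ on $[0,T]$ and the $\varepsilon_{ij}$ are measurement errors. Simultaneous confidence bands for the trend $\mu=\E X$ rest on the weak convergence of its estimators in $C([0,T])$.

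Degras \cite{D08} obtained this convergence for Clark's estimator when the paths have bounded variation, and for the local linear estimator when they are H\"older continuous. The proofs outlined there apply Pollard's functional central limit theorem (CLT) for manageable triangular arrays \cite[Theorem 10.6]{Pollard} to the smoothed curves. The H\"older case is developed in \cite{D11,BHH} for Gaussian or sub-Gaussian errors, again through a functional CLT. One can also start from a CLT for the unsmoothed curves; see \cite{HS}, where kernel smoothing is shown to preserve the limit in the interior of the domain. For H\"older paths such a CLT is given by the Jain--Marcus theorem \cite{JM} or, with enough moments, by Kolmogorov's criterion. For paths of bounded variation, which may jump and have only two moments, it can be deduced from the bracketing CLT \cite[Section 2.11]{VW}.

In this Note we prove both theorems of \cite{D08} directly, without these results. Section 2 gives the statement and the origin of the ingredients. Section 3 contains the whole proof. In Section 4 we compare it with the earlier approaches and mention some extensions.

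\section{Asymptotic normality of the trend estimators}

The assumptions are those of \cite{D08}.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(A.1)] The map $t\mapsto X(t)$ is continuous from $[0,T]$ to $L^2$.
\item[(A.2)] Almost surely (a.s.), the total variation of $X$ is at most $B$, where $\E B^2<\infty$.
\item[(A.2')] There are constants $C,\beta>0$ such that $|X(t)-X(s)|\le C|t-s|^\beta$ a.s.
\item[(A.3)] The derivatives $\mu'$ and $\mu''$ exist and are bounded on $[0,T]$.
\item[(B.1)] The design and the observations may depend on $n$, and $p=p(n)\to\infty$.
\item[(B.2)] The $\varepsilon_{ij}$ are centered with variance $\sigma^2\ge0$, independent of each other and of the $X_i$.
\item[(B.3)] With $0=t_0\le t_1<\dots<t_p\le t_{p+1}=T$, one has
\[
\max_{0\le j\le p}(t_{j+1}-t_j)=\mathcal O\Big(\min_{1\le j<p}(t_{j+1}-t_j)\Big).
\]
\end{enumerate}

Let $K$ be a symmetric Lipschitz probability density with compact support, and put $K_h=h^{-1}K(\cdot/h)$ and $\overline Y_j=n^{-1}\sum_iY_{ij}$. Let $\overline Y(\cdot)$ be the polygonal line through the points $(t_j,\overline Y_j)$, constant on $[0,t_1]$ and on $[t_p,T]$. Clark's estimator \cite{Clark}, corrected at the boundary, is
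\begin{equation}\label{clark}
\hmu_C(t)=\frac1{d(t)}\int_0^TK_h(t-u)\overline Y(u)\,\mathrm du,
\qquad d(t)=\int_0^TK_h(t-u)\,\mathrm du .
\end{equation}
The local linear estimator $\hmu_L(t)$ is the first coordinate of the minimizer $(\theta_0,\theta_1)$ of
\begin{equation}\label{loclin}
\sum_{j=1}^p\big(\overline Y_j-\theta_0-\theta_1(t_j-t)\big)^2K_h(t_j-t).
\end{equation}

Write $R$ for the covariance function of $X$ and $\mathcal G(0,R)$ for a centered Gaussian process with this covariance. As in \cite{D08}, weak convergence in $C([0,T])$ means convergence of the expectations of all uniformly continuous functionals; we do not require them to be bounded. The existence of a continuous version of $\mathcal G(0,R)$ is part of the conclusion.

\begin{theorem}\label{main}
Suppose that (A.1), (B.1)--(B.3) and one of (A.2), (A.2') hold. Let $h\to0$ and $ph^2\to\infty$, and let $\hmu$ be either $\hmu_C$ or $\hmu_L$.
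\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] The process $n^{1/2}(\hmu-\E\hmu)$ is well defined for large $n$ and has weak limit $\mathcal G(0,R)$ in $C([0,T])$.
\item[(ii)] Under (A.3), $n^{1/2}(\hmu-\mu)$ has the same limit, provided that $nh^2\to0$ if $\hmu=\hmu_C$ and that $nh^4\to0$ if $\hmu=\hmu_L$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}
\item[(1)] Theorems 2.1 and 2.2 of \cite{D08} are the cases of $\hmu_C$ under (A.2) and of $\hmu_L$ under (A.2'). Their further conditions $n=o(p)$ and $n=o(p^2)$ follow from the bandwidth conditions. The case of $\hmu_L$ under (A.2) was not reached there; see Remark (2) of that paper.
\item[(2)] It is stated in \cite{D08} that (A.2') implies (A.2). This fails for $\beta<1$, as a Weierstrass function shows. We reduce both assumptions to the inequality \eqref{control} below.
\item[(3)] The individual devices are classical. Lemma \ref{bisect} and its proof are a special case of the maximal inequalities of Billingsley and M\'oricz \cite{Bill,Moricz}. Gaussian symmetrization can be found in \cite{LT}. Moment criteria are applied conditionally on the data in work on the wild bootstrap \cite{BDP,DP}, and related bounds for random series in spaces of bounded variation type are due to Pisier and Xu \cite{PX}. The properties of the weights in Lemma \ref{weights} are standard, cf.\ \cite{BHH}. Our contribution is the short common proof obtained by combining these devices through \eqref{control}.
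\end{enumerate}

\section{Proof of asymptotic normality}

Let $\|f\|$ be the supremum norm, let $\omega(f,\delta)=\sup_{|t-s|\le\delta}|f(t)-f(s)|$, and set
\[
Z_n=n^{-1/2}\sum_{i=1}^n(X_i-\mu).
\]
We show that $Z_n$ oscillates little, and deduce that smoothing hardly changes it. The letter $c$ denotes positive constants depending only on $T$, $K$, $\sigma$, the law of $X$ and the constants in the assumptions.

Besides the CLT and the $L^1$ law of large numbers for i.i.d.\ random vectors, we use the basic criterion for convergence in $C([0,T])$ \cite[Theorems 5.1, 7.1 and 7.3]{Bill}: \emph{if the finite dimensional laws of continuous processes $\zeta_n$ converge, and $\lim_{\delta\to0}\limsup_n\mathbb P\{\omega(\zeta_n,\delta)>\eta\}=0$ for every $\eta>0$, then $\zeta_n$ converges in law in $C([0,T])$ to a continuous process with the limiting finite dimensional laws.}

\subsection{A common form of the two assumptions}

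The estimators involve finitely many times, so we may replace $X$ by a modification. We claim that $X$ can be taken right-continuous and such that
\begin{equation}\label{control}
|X(t)-X(s)|^2\le\big(A(t)-A(s)\big)^\alpha,\qquad s\le t,
\end{equation}
where $0<\alpha\le1$ and $A$ is a nondecreasing process, with $A(0)=0$, whose mean $a=\E A$ is finite and continuous.

Under (A.2') we may suppose $\beta\le1/2$, after changing $C$. Extend $X$ by continuity from the rational times, and take $\alpha=2\beta$ and $A(t)=C^{1/\beta}t$.

Under (A.2) the paths have one-sided limits, and by (A.1) these equal $X(t)$ a.s.\ for each fixed $t$. Replace $X(t)$ by $X(t+)$ for $t<T$, which does not increase the total variation. Let $V(t)\le B$ be the variation of the new path on $[0,t]$. Since $(V(t)-V(s))^2\le V(t)^2-V(s)^2$, we obtain \eqref{control} with $\alpha=1$ and $A=V^2$. The function $V$ is continuous wherever the path is, hence a.s.\ at each fixed $t$. Thus $a$ is continuous by dominated convergence.

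Note that $\mu$ is continuous by (A.1). By right-continuity, $V$ and all the suprema below can be computed from countably many times, so they are measurable.

\subsection{Oscillations of the sample mean}

\begin{lemma}\label{bisect}
Let $r\ge1$, let $F$ be a nondecreasing function on $[u,v]$, possibly discontinuous, and let $W$ be a right-continuous process with $\E|W(t)-W(s)|^r\le(F(t)-F(s))^2$ for $s,t\in[u,v]$. Then, with $\kappa=(1-2^{-1/r})^{-1}$,
\[
\E\sup_{u\le t\le v}|W(t)-W(u)|^r\le\kappa^r\big(F(v)-F(u)\big)^2 .
\]
\end{lemma}

\begin{proof}
For a finite nonempty set $S\subset[u,v]$, put
\[
M(S)=\max_{t\in S}|W(t)-W(\min S)|,\qquad L=L(S)=F(\max S)-F(\min S).
\]
We show by induction on the size of $S$ that the $L^r$ norm $\|M(S)\|_r$ is at most $\kappa L^{2/r}$. If $L=0$, then $M(S)=0$ a.s. Otherwise let $S_1=\{t\in S:F(t)\le F(\min S)+L/2\}$ and $S_2=S\setminus S_1$. Both sets are nonempty, both satisfy $L(S_i)\le L/2$, and
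\[
M(S)\le|W(\min S_2)-W(\min S)|+\big(M(S_1)^r+M(S_2)^r\big)^{1/r}.
\]
Hence $\|M(S)\|_r\le L^{2/r}+\kappa\,(2(L/2)^2)^{1/r}=\kappa L^{2/r}$. Now let $S$ increase to a dense set containing $u$ and $v$.
\end{proof}

The lemma does not apply to $Z_n$ itself, which may have only two moments. We apply it conditionally on the curves, after multiplying them by Gaussian variables.

\begin{proposition}\label{osc}
We have $\lim_{\delta\to0}\limsup_n\E\,\omega(Z_n,\delta)^2=0$ and $\sup_n\E\|Z_n\|^2<\infty$.
\end{proposition}

\begin{proof}
Since $\omega$ increases with $\delta$, we may take $\delta=T/m$ with $m$ an integer. Let $X_i'$ be copies of $X$ and $g_i$ standard normal variables, all independent of each other and of the $X_i$. Put $W=n^{-1/2}\sum_ig_iX_i$ and $Q(f)=n^{-1}\E\,\omega(f,\delta)^2$. Then
\begin{equation}\label{sym}
\begin{aligned}
\E\,\omega(Z_n,\delta)^2&\le Q\Big(\sum_i(X_i-X_i')\Big)=Q\Big(\sum_i\operatorname{sign}(g_i)(X_i-X_i')\Big)\\
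&\le\frac\pi2\,Q\Big(\sum_ig_i(X_i-X_i')\Big)\le2\pi\,\E\,\omega(W,\delta)^2 .
\end{aligned}
\end{equation}
The four steps are Jensen's inequality in the $X_i'$, symmetry, Jensen's inequality in the $|g_i|$, whose mean is $(2/\pi)^{1/2}$, and the triangle inequality.

Let $A_i$ be attached to $X_i$ by \eqref{control}, and let $\Ab=n^{-1}\sum_iA_i$. Given the curves, $W(t)-W(s)$ is centered normal. By concavity of $x^\alpha$, its variance is
\begin{equation}\label{var}
\frac1n\sum_i|X_i(t)-X_i(s)|^2\le\big(\Ab(t)-\Ab(s)\big)^\alpha,\qquad s\le t.
\end{equation}
With $r=4/\alpha$, and $\E_g$ denoting expectation in the $g_i$ only, it follows that
\[
\E_g|W(t)-W(s)|^r\le c\,\big(\Ab(t)-\Ab(s)\big)^2 .
\]
Let $\Delta f\in\mathbb R^m$ be the vector of increments of $f$ over the intervals $I_k=[k\delta,(k+1)\delta]$, $0\le k<m$, and let $|\Delta f|$ be its Euclidean norm. Two points at distance at most $\delta$ lie in the same interval or in adjacent ones. Lemma \ref{bisect} therefore gives
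\[
\E_g\,\omega(W,\delta)^r\le3^r\sum_k\E_g\sup_{t\in I_k}|W(t)-W(k\delta)|^r\le c\,|\Delta\Ab|^2 .
\]
Thus $\E_g\,\omega(W,\delta)^2\le c\,|\Delta\Ab|^\alpha$. By \eqref{sym}, Jensen's inequality and the law of large numbers in $\mathbb R^m$,
\begin{equation}\label{key}
\E\,\omega(Z_n,\delta)^2\le c\,\big(\E|\Delta\Ab|\big)^\alpha
\xrightarrow[n\to\infty]{}c\,|\Delta a|^\alpha\le c\,\big(a(T)\,\omega(a,\delta)\big)^{\alpha/2}.
\end{equation}
The first assertion follows because $a$ is continuous. For $m=1$ we have $\E|\Delta\Ab|=a(T)$, and the second follows from $\|Z_n\|\le|Z_n(0)|+\omega(Z_n,T)$.
\end{proof}

\subsection{The weights}

After rescaling $K$ and $h$, we may suppose that $K$ vanishes outside $[-1,1]$. By (B.3), all the gaps $t_{j+1}-t_j$ are at most $c/p$, and those with $1\le j<p$ are at least $1/(cp)$. As $h\to0$ and $ph\to\infty$, we take $n$ so large that $h\le T/2$ and no gap exceeds $h$. An interval of length $4h$ then contains at most $cph$ design points.

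Call a function of $t\in[0,T]$ \emph{regular} if it is bounded by $c$ and Lipschitz with constant $c/h$, uniformly in $n$ and $j$. Sums and products of two regular functions are regular. So is the reciprocal of a regular function that is at least $1/c$.

\begin{lemma}\label{weights}
For large $n$, both estimators have the form $\hmu(t)=\sum_jw_j(t)\overline Y_j$, where $\sum_jw_j=1$, $w_j(t)=0$ for $|t-t_j|>2h$, and $ph\,w_j$ is regular. For $\hmu_L$, moreover, $\sum_jw_j(t)(t_j-t)=0$.
\end{lemma}

\begin{proof}
Write $\overline Y(u)=\sum_j\phi_j(u)\overline Y_j$, where the $\phi_j\ge0$ sum to one and $\phi_j$ vanishes outside $[t_{j-1},t_{j+1}]$. The weights of \eqref{clark} are given by
\[
ph\,w_j(t)=\frac p{d(t)}\int_0^TK\Big(\frac{t-u}h\Big)\phi_j(u)\,\mathrm du .
\]
They have the stated properties, because $p\int\phi_j\le c$ and $d(t)=\int_{(t-T)/h}^{t/h}K$ is regular and at least $1/2$.

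For \eqref{loclin}, put $u_j=(t_j-t)/h$ and $s_k=(ph)^{-1}\sum_ju_j^kK(u_j)$ for $k=0,1,2$. Each $u_j^kK(u_j)$ is regular. So is $s_k$, since at most $cph$ of its terms are nonzero at any $t$. The normal equations give
\[
ph\,w_j=\frac{(s_2-u_js_1)K(u_j)}D,\qquad
D=s_0s_2-s_1^2=\frac1{(ph)^2}\sum_{j<l}(u_j-u_l)^2K(u_j)K(u_l),
\]
and all the assertions follow once we know that $D\ge1/c$. Fix two disjoint closed intervals $J_1,J_2\subset[0,1]$ of positive length on which $K>0$. For one choice of sign, both $t\pm hJ_1$ and $t\pm hJ_2$ lie in $[0,T]$. For large $n$, each of them contains at least $ph/c$ design points, whatever $t$ is. The pairs with one point in each interval contribute at least $1/c$ to $D$.
\end{proof}

Counting the nonzero terms, we deduce that
\begin{equation}\label{sums}
\sum_j|w_j|\le c,\qquad\sum_jw_j^2\le\frac c{ph},\qquad\sum_j(w_j')^2\le\frac c{ph^3},
\end{equation}
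the last bound holding almost everywhere.

\subsection{Proof of Theorem \ref{main}}

Let $\zeta_n=n^{1/2}(\hmu-\E\hmu)$ and $N=\sum_jw_j\xi_j$, where $\xi_j=n^{-1/2}\sum_i\varepsilon_{ij}$. Since the weights sum to one,
\[
\zeta_n(t)-Z_n(t)=\sum_jw_j(t)\big(Z_n(t_j)-Z_n(t)\big)+N(t),
\]
so that $\|\zeta_n-Z_n\|\le c\,\omega(Z_n,2h)+\|N\|$. The $\xi_j$ are uncorrelated with variance $\sigma^2$, and $N$ is Lipschitz. The fundamental theorem of calculus applied to $N^2$, the Cauchy--Schwarz inequality and \eqref{sums} give
\begin{equation}\label{noise}
\E\|N\|^2\le\frac1T\int_0^T\E N^2+2\int_0^T\E|NN'|\le\frac c{ph^2}.
\end{equation}
Together with Proposition \ref{osc}, this shows that
\begin{equation}\label{equiv}
\E\|\zeta_n-Z_n\|^2\longrightarrow0 .
\end{equation}

By \eqref{equiv} and the ordinary CLT, the finite dimensional laws of $\zeta_n$ converge to those of $\mathcal G(0,R)$. Since $\omega(\zeta_n,\delta)\le\omega(Z_n,\delta)+2\|\zeta_n-Z_n\|$, Proposition \ref{osc} gives the other condition of the criterion. Hence $\zeta_n$ converges in law in $C([0,T])$ to a continuous version of $\mathcal G(0,R)$. A uniformly continuous functional $\varphi$ grows at most linearly, and $\E\|\zeta_n\|^2$ is bounded. Thus $\varphi(\zeta_n)$ is uniformly integrable and its expectation converges as well. This proves (i).

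Under (A.3), Taylor's formula, Lemma \ref{weights} and \eqref{sums} give, uniformly in $t$,
\[
\E\hmu(t)-\mu(t)=\mu'(t)\sum_jw_j(t)(t_j-t)+\mathcal O(h^2).
\]
This is $\mathcal O(h)$ for $\hmu_C$ and $\mathcal O(h^2)$ for $\hmu_L$, hence $o(n^{-1/2})$ under the respective bandwidth conditions. This proves (ii).\qed

\section{Discussion}

The simplification has two sources. First, the estimator is compared with the unsmoothed mean $Z_n$. There is then no Lindeberg condition to check, no limiting covariance to compute, and no need for the smoother to preserve monotonicity. Second, the bound \eqref{control} survives averaging over the sample, as \eqref{var} shows. The only random quantity left to control is a vector of $m$ increments of $\Ab$. This replaces the packing or bracketing numbers and the exponential inequalities behind the general theorems. All that remains of chaining is the induction in Lemma \ref{bisect}.

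Some extensions can be read off the proof. The errors enter only through \eqref{noise}. It is therefore enough that the covariance matrices of $(\xi_1,\dots,\xi_p)$ have bounded eigenvalues, and $ph\to\infty$ can replace $ph^2\to\infty$ when $\sigma=0$. The constant in (A.2') may also be random and square integrable, as in \cite{D11,BHH}. Indeed, for $\beta\le1/2$ the variance in \eqref{var} is then at most $(n^{-1}\sum_iC_i^2)|t-s|^{2\beta}$. The first factor is fixed given the curves, and the same steps give $\E\,\omega(Z_n,\delta)^2\le c\,\delta^\beta\,\E C^2$ for $\delta=T/m$. We do not treat the multivariate domains of \cite{D11,BHH}, nor the smaller bandwidths that their stronger assumptions on the errors allow.

\end{document}
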